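# Analysis of the identities between the residual norms of the RRE and GMRES

Claude

*Autonomous unpublished manuscript*

**Summary.** Jbilou and Sadok showed that, for a real nonsingular skew symmetric matrix, the residuals of the reduced rank extrapolation (RRE), or of GMRES, satisfy $\|r_{2j}\|=\|r_{2j+1}\|$ for every real starting vector. We study how far such a result can be extended. A real nonsingular matrix $C$ being fixed, we ask which polynomial relations between the residual norms hold for all real starting vectors. If $C$ has distinct eigenvalues or is normal, the number of independent relations is exactly the dimension of the space of skew symmetric matrices that are polynomials in $C$. This dimension is an upper bound for every diagonalizable matrix, and a weaker bound is given for arbitrary Jordan structure. If $C$ is not skew symmetric, stagnation occurs only for a null set of starting vectors. In that case there is also no relation between $\|r_0\|,\dots,\|r_k\|$, provided that the degree of the minimal polynomial exceeds $6k^2+4k$.

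*Mathematics Subject Classification:* 65F10, 65B05

## 1. Introduction

This paper examines the limits of a property of skew symmetric systems established by Jbilou and Sadok [9]. On a linear iteration, the reduced rank extrapolation (RRE) produces the iterates of GMRES [13], and the minimal polynomial extrapolation (MPE) those of Arnoldi's method; see [15]. Theorem 5 of [9] states that, for a real nonsingular skew symmetric matrix $C$, the residuals of the RRE satisfy

$$\|r_{2j}\|=\|r_{2j+1}\|,\qquad j=0,1,\dots, \tag{1.1}$$

whatever the real vector $r_0$. These relations are exact, and they are imposed by the matrix alone. We ask which other matrices impose exact relations of any polynomial form, how many there are, and how early they can appear.

Much is known when the matrix may vary. Greenbaum, Pták and Strakoš [7] proved that every nonincreasing convergence curve occurs for some matrix with prescribed nonzero eigenvalues, and the corresponding systems were parametrized in [1]. Matalon and Spillane [11] fix the system and vary the inner product. Constraints due to structure have been studied for unitary matrices [5] and for tridiagonal Toeplitz matrices [4], and the skew symmetric case is developed further in [8]. For a fixed matrix, the papers [12] and [17] ask whether *some* starting vector gives complete stagnation, and Joubert [10] studied the likelihood of breakdown of the Lanczos method. To our knowledge, the relations valid for *all* starting vectors have not been counted, and no converse of (1.1) has been given.

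We first prove such a converse: if stagnation occurs with positive probability, then $C$ is skew symmetric (Theorem 1). Next we give a lower bound for the first step at which any other matrix can have a relation. This step is at least of order $\sqrt d$, where $d$ is the degree of the minimal polynomial (Theorem 2).

Our main result is Theorem 3. If a polynomial $X$ in $C$ is skew symmetric, then $r_0$ and $\exp(tX)r_0$ give the same convergence curve. For a matrix with distinct eigenvalues, each independent symmetry of this kind forces one relation, and we prove that there are no further relations. In particular, the convergence curves of such a matrix contain an open set if and only if no nonzero polynomial in $C$ is skew symmetric. For repeated eigenvalues we obtain an upper bound, which we show to be exact in some cases only. The last section contains examples, including the two test matrices of [9].

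*Notations:* $C$ is a real nonsingular matrix of order $N$, and $d$ is the degree of its minimal polynomial. The symmetric part of a matrix $T$ is $T_{\rm s}$, and $K_k(v,T)=\operatorname{span}\{v,\dots,T^{k-1}v\}$. The grade of $v$ is $\dim K_N(v,C)$. The real vectors of grade $d$ form a set $\Omega=\Omega(C)$ whose complement is a proper algebraic set. Subspaces carry the Euclidean inner product. The compression of $T$ to a subspace is its restriction followed by the orthogonal projection onto that subspace. For complex vectors we distinguish $v^{\rm T}w$ from $v^*w$. Starting vectors are real and the arithmetic is exact.

## 2. Residual norms of the RRE and the MPE

Apply the two methods to the iteration $x\mapsto(I-C)x+b$, with initial residual $r=r_0$, and set $W_k=CK_k(r,C)$. For $k$ less than the grade of $r$, the residual of the RRE is determined by

$$r_k=p_k(C)r\perp W_k,\qquad \deg p_k\le k,\quad p_k(0)=1. \tag{2.1}$$

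Its norm is the distance from $r$ to $W_k$. The residual $\rho_k$ of the MPE has the same form but is orthogonal to $K_k(r,C)$, and $\rho_0=r_0$. It is known [3, 16] that $\rho_k$ exists if and only if $\|r_k\|<\|r_{k-1}\|$, and that in this case

$$\|r_k\|^{-2}=\|r_{k-1}\|^{-2}+\|\rho_k\|^{-2}. \tag{2.2}$$

Put $f_k(r)=\|r_k\|^2$. By the normal equations, $f_k$ and the coefficients of $p_k$ are rational functions of $r$, regular wherever the grade exceeds $k$. A variation of $p_k$ changes $r_k$ by a vector of $W_k$, so (2.1) gives

$$\nabla f_k(r)=2\,p_k(C^{\rm T})\,p_k(C)\,r. \tag{2.3}$$

An *identity* is a nonzero real polynomial $P$ such that $P(f_0,\dots,f_{d-1})=0$ on $\Omega$. We recall the Jacobian criterion: rational functions are algebraically independent if and only if their gradients are linearly independent at one point, and then this holds on an open dense set.

Let $\operatorname{rk}(C)$ be the largest rank on $\Omega$ of the Jacobian matrix of $(f_0,\dots,f_{d-1})$. It is the largest number of residual norms that satisfy no identity, and it is the dimension of the set of convergence curves. The *number of independent identities* is

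$$e(C)=d-\operatorname{rk}(C).$$

Thus $e(C)=0$ if and only if the curves $(\|r_0\|,\dots,\|r_{d-1}\|)$ contain a nonempty open subset of $\mathbb R^d$. For a matrix of order zero we set $\operatorname{rk}=e=0$.

The following reversal of the convergence curve will be needed in Sect. 5. It is close to the arguments by which Faber, Liesen and Tichý [6], following Zavorin, compare GMRES for a matrix and for its transpose.

**Lemma 1.** *Assume that $d=N$. For $r\in\Omega$, define $y=y(r)$ by*

$$(y,r)=1,\qquad (y,C^jr)=0,\quad j=1,\dots,N-1. \tag{2.4}$$

*Then $r\mapsto y$ is a diffeomorphism of $\Omega(C)$ onto $\Omega(C^{\rm T})$. For every real polynomial $g$ with $g(C)$ nonsingular, $y(g(C)r)=g(C^{\rm T})^{-1}y(r)$. Moreover*

$$f_k(r;C)\,f_{N-1-k}(y;C^{\rm T})=1,\qquad k=0,\dots,N-1. \tag{2.5}$$

*In particular $e(C)=e(C^{\rm T})$.*

*Proof.* Since $C$ is nonsingular, the Cayley–Hamilton theorem gives $(y,C^Nr)\ne0$. The matrix with entries $(y,C^{i+j}r)$, $0\le i<N$, $1\le j\le N$, is therefore anti-triangular and nonsingular. Hence $y\in\Omega(C^{\rm T})$. The first two assertions now follow from (2.4) and its symmetry in $(r,C)$ and $(y,C^{\rm T})$.

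By (2.4) and a count of dimensions, $W_k^\perp=K_{N-k}(y,C^{\rm T})$. A vector $z=q(C^{\rm T})y$ with $\deg q\le N-1-k$ satisfies $(z,r)=q(0)$. Therefore

$$\|r_k\|=\max_{0\ne z\in W_k^\perp}\frac{|(z,r)|}{\|z\|}=\Big(\min_{q(0)=1}\|q(C^{\rm T})y\|\Big)^{-1}.\qquad\square$$

## 3. Analysis of the stagnation

Let $T=C^{-1}$ and $\pi_k(z)=z^kp_k(1/z)$. The RRE stagnates at step $k$ if and only if $\deg p_k<k$, that is $\pi_k(0)=0$. The next lemma builds a starting vector from chosen zeros of $\pi_k$. For the symmetric Lanczos process, a construction of this kind is due to Scott [14].

**Lemma 2.** *Let $1\le k<d$.*

*i) If $T_{\rm s}=aI$, then for every $r\in\Omega$ the zeros of $\pi_k$ have real part $a$.*

*ii) If $T_{\rm s}$ is not a multiple of $I$, then for every $\zeta\in\mathbb C$ the rational function $r\mapsto\pi_k(\zeta)$ is not identically zero.*

*Proof.* With $u=C^kr$ we have $W_k=K_k(u,T)$ and $r_k=\pi_k(T)u$. Hence $\pi_k$ is the unique monic polynomial of degree $k$ such that

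$$\pi_k(T)u\perp K_k(u,T). \tag{3.1}$$

It is the characteristic polynomial of the compression of $T$ to $W_k$, which proves i).

For ii), let $\chi$ be the minimal polynomial of $T$ and put $G(z)=\chi(z)(zI-T)^{-1}$. This is a polynomial in $z$ of degree $d-1$ with leading coefficient $I$. For each fixed $z$ it is a monic polynomial of degree $d-1$ in $T$, so $G(z)\ne0$.

We claim that $G(z)^{\rm T}\ne-G(z)$ for all $z\in\mathbb C$. Suppose that equality holds. If $z$ is not an eigenvalue of $T$, then $zI-T$ is skew symmetric and $T_{\rm s}=zI$, which is excluded. If $z$ is an eigenvalue, then the eigenvalues of $G(z)$ lie in $\{0,\chi'(z)\}$ and their sum is zero, so all of them vanish. But $G(z)^*=-\overline{G(z)}$ is a polynomial in $T$, so $G(z)$ is normal. Hence $G(z)=0$, a contradiction.

For real $x\neq0$, let $n_x(z)=x^{\rm T}G(z)x$. This real polynomial has degree $d-1$ and a positive leading coefficient. Choose a real $z_0$, with $\chi(z_0)\ne0$, strictly between the extreme eigenvalues of $T_{\rm s}$. For $x=(z_0I-T)h$ we have

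$$n_x(z_0)=\chi(z_0)\,(h,(z_0I-T_{\rm s})h).$$

Thus $n_x(z_0)<0$ on a nonempty open set of vectors $x$. By the claim, we can choose $x\in\Omega$ in this set so that $n_x$ vanishes neither at $\zeta$ nor at an eigenvalue of $T$.

This polynomial $n_x$ has a real zero, so it has a real monic divisor $q$ of degree $k$. Since $n_x(z)/\chi(z)=x^{\rm T}(zI-T)^{-1}x$, every zero $\xi$ of $q$ of multiplicity $m$ satisfies

$$x^{\rm T}(\xi I-T)^{-l}x=0,\qquad l=1,\dots,m.$$

Partial fractions give $(x,g(T)q(T)^{-1}x)=0$ whenever $\deg g<k$. The vector $u=q(T)^{-1}x\in\Omega$ therefore satisfies (3.1) with $\pi_k=q$, and $q(\zeta)\ne0$. $\square$

We obtain the converse of (1.1).

**Theorem 1.** *If $C$ is not skew symmetric, then for all $r_0$ outside a proper algebraic subset of $\mathbb R^N$,*

$$\|r_0\|>\|r_1\|>\dots>\|r_{d-1}\|>0,$$

*and the MPE exists at all these steps.*

*Proof.* We have $T_{\rm s}\ne0$. Apply Lemma 2 with $\zeta=0$, for $k=1,\dots,d-1$. $\square$

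## 4. Analysis of the first steps

Theorem 1 leaves open the possibility that (1.1) is replaced, for other matrices, by a more complicated relation between the first few norms. We now show that this cannot happen when $d$ is large. The differentiation step in the proof is in the spirit of the theory of locally linearly dependent operators [2].

**Theorem 2.** *If $C$ is not skew symmetric and $d>6k^2+4k$, then $\|r_0\|,\dots,\|r_k\|$ satisfy no identity. Their joint values contain a nonempty open subset of $\mathbb R^{k+1}$.*

*Proof.* Suppose that $f_0,\dots,f_k$ are algebraically dependent. We may take $k$ minimal, and then $k\ge1$. On an open dense set $\Omega'\subset\Omega$ the gradients of $f_0,\dots,f_{k-1}$ are independent, and $\nabla f_k=\sum_{j<k}\omega_j\nabla f_j$ with smooth coefficients $\omega_j$. For $r\in\Omega'$ put

$$F_r(z,w)=p_k(z)p_k(w)-\sum_{j<k}\omega_j\,p_j(z)p_j(w).$$

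The coefficient of $w^k$ in $F_r$ is $c\,p_k(z)$, where $c=\pi_k(0)$.

Let $A=C^{\rm T}$. For a polynomial $F=\sum c_{ij}z^iw^j$, write $F[C]=\sum c_{ij}A^iC^j$. By (2.3),

$$F_r[C]\,r=0,\qquad r\in\Omega'. \tag{4.1}$$

Differentiation in an arbitrary direction $h$ gives $F_r[C]h=-(\partial_hF_r)[C]\,r$. Hence

$$\operatorname{range}F_r[C]\subset\operatorname{span}\{A^iC^jr:\ 0\le i,j\le k\}. \tag{4.2}$$

Assume first that $T_{\rm s}$ is not a multiple of $I$. By Lemma 2 we can choose first $r$ and then $\tilde r$ in $\Omega'$ so that their polynomials $p_k$ and $\tilde p_k$ have degree $k$ and no common zero.

Let $R(w)$ be the resultant of $F_r$ and $F_{\tilde r}$ with respect to $z$. It is a determinant of order $2k$ whose entries have degree at most $k$ in $w$. Its coefficient of $w^{2k^2}$ is the resultant of $c\,p_k$ and $\tilde c\,\tilde p_k$, which is nonzero. Thus $\deg R=2k^2$. We also have

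$$R(w)=Q(z,w)F_r(z,w)+\tilde Q(z,w)F_{\tilde r}(z,w),$$

where $Q$ and $\tilde Q$ are polynomials of degree less than $k$ in $z$. Since $(z^iw^jF)[C]=A^iF[C]C^j$, it follows from (4.2) that

$$\operatorname{range}R(C)\subset\operatorname{span}\{A^iC^jr,\ A^iC^j\tilde r:\ 0\le i<2k,\ 0\le j\le k\}.$$

The range of $R(C)$ is therefore an invariant subspace of dimension at most $4k(k+1)$. The product of $R$ with the characteristic polynomial of $C$ on this subspace annihilates $C$. Hence $d\le2k^2+4k(k+1)$, contrary to the hypothesis.

Assume now that $T_{\rm s}=aI$. Then $a\ne0$, the matrix $C$ is normal, and its $d$ distinct eigenvalues satisfy $\bar\lambda=\lambda/(2a\lambda-1)$. A vector $r\in\Omega'$ has a nonzero component in every eigenspace, so (4.1) gives $F_r(\bar\lambda,\lambda)=0$. The polynomial

$$(2aw-1)^k\,F_r\Big(\frac{w}{2aw-1},\,w\Big)$$

thus has $d$ zeros, and its degree is at most $2k$. Its coefficient of $w^{2k}$ is $\pi_k(0)\pi_k(2a)$, which is nonzero by Lemma 2 i). Hence $d\le2k$, again a contradiction. $\square$

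*Remark.* For a normal matrix without real eigenvalues, the $f_j$ depend only on the norms of the components of $r$ in $d/2$ invariant subspaces. There is then an identity between $f_0,\dots,f_{d/2}$. The best possible threshold in Theorem 2 therefore lies between $2k$ and $6k^2+4k$. We have not determined it.

## 5. The number of identities

Write the minimal polynomial of $C$ as $\prod_a\chi_a^{m_a}$, with distinct monic real irreducible factors, and let $U_a=\ker\chi_a(C)^{m_a}$ be the primary components. We regard the indices $a$ as the vertices of a graph, two vertices being joined when their subspaces are not orthogonal.

The sum of the $U_a$ over a connected component will be called a *block*. The blocks are invariant and mutually orthogonal. They are the ranges of the minimal nonzero symmetric projectors that are polynomials in $C$, so $C$ and $C^{\rm T}$ have the same blocks.

Suppose that $\chi_a$ has nonreal zeros $\lambda_a,\bar\lambda_a$. Let $J_a$ be the real polynomial in $C$ that acts as $\mathrm i$ and $-\mathrm i$ on their generalized eigenspaces, and as $0$ on the others. A connected set of vertices, or the sum of its subspaces, is called *balanced* if it carries no real eigenvalue and $J=\sum\pm J_a$ is skew symmetric on this sum for some choice of signs. Testing skew symmetry on the eigenvectors of $J$, we see that it is equivalent to

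$$v^{\rm T}v'=0\quad\text{whenever}\quad Jv=\mathrm iv,\ \ Jv'=\mathrm iv'. \tag{5.1}$$

A connected subset of a balanced set is balanced. A block is balanced for $C$ if and only if it is balanced for $C^{\rm T}$.

Let $s(C)$ be the dimension of the space of skew symmetric matrices that are real polynomials in $C$.

**Lemma 3.** *$s(C)$ is the number of balanced blocks.*

*Proof.* The orthogonal projectors onto the blocks are polynomials in $C$, so we may assume that there is one block. A skew symmetric polynomial $X$ in $C$ is diagonalizable. It therefore acts as a purely imaginary scalar on each generalized eigenspace of $C$, and this scalar is zero for a real eigenvalue. Thus $X=\sum x_aJ_a$ with real $x_a$, where we put $x_a=0$ at the real vertices.

The symmetric matrix $X^2$ equals $-x_a^2I$ on $U_a$. Hence $|x_a|$ takes the same value at adjacent vertices, and so at all vertices. It follows that $X$ is determined by one coefficient, and that a nonzero $X$ exists exactly when the block is balanced. $\square$

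The main step is to compare $C$ with a smaller matrix. We do so by letting $r$ approach an invariant subspace and following the last one or two residual norms.

**Lemma 4.** *Assume that $d=N$, and let $a$ be a vertex. Let $C'$ be either the restriction of $C$ to $\chi_a(C)\mathbb R^N$, or the compression of $C$ to $(\ker\chi_a(C))^\perp$. If $U_a$ is a balanced block of dimension two, then $e(C)\le e(C')+1$. In every other case, $e(C)\le e(C')$.*

*Proof.* Put $A=C^{\rm T}$. The compression is the transpose of the restriction of $A$ to $\chi_a(A)\mathbb R^N$. By Lemma 1, it is enough to treat the restriction.

Let $H=\chi_a(C)\mathbb R^N$, $M=\dim H=N-\deg\chi_a$ and $m=m_a$. Let $\lambda$ be the zero of $\chi_a$ with $\operatorname{Im}\lambda\ge0$. For $x\in\Omega$, the vector $z=y(x)$ belongs to $\Omega(A)$. Hence, near $\eta=0$,

$$v(\eta):=\eta^m\big(A-(\lambda+\eta)I\big)^{-1}z=v_0+\eta v_1+\cdots,\qquad v_0\ne0,\quad Av_0=\lambda v_0 .$$

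*The real case.* Let $r=(C-(\lambda+t)I)x$ with $t$ real and small. By Lemma 1, $y(r)=t^{-m}v(t)$ for $t\ne0$. Therefore $f_{N-1}(r)=\tau^{2m}$, where $\tau=t\|v(t)\|^{-1/m}$.

At $t=0$ the vector $r=\chi_a(C)x$ lies in $H$ and has grade $M$. Thus $f_0,\dots,f_{M-1}$ are analytic near $t=0$, and at $t=0$ they are the squared residual norms for $C'$. The linear map $x\mapsto\chi_a(C)x$ is onto $H$, so their Jacobian with respect to $x$ has rank $\operatorname{rk}(C')$ for $x$ in an open dense set. At $t=0$ we also have $\partial_x\tau=0$ and $\partial_t\tau>0$.

The map $(f_0,\dots,f_{M-1},\tau)$ therefore has rank at least $\operatorname{rk}(C')+1$ at such a point, and also at nearby points with $t>0$. There $r\in\Omega$, and $\tau$ is a smooth function of $f_{N-1}$. We conclude that

$$\operatorname{rk}(C)\ge\operatorname{rk}(C')+1, \tag{5.2}$$

which is the assertion for real $\lambda$.

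*The nonreal case.* Let

$$\eta=te^{\mathrm i\theta},\qquad \mu=\lambda+\eta=|\mu|e^{\mathrm i\alpha},\qquad r=(C-\mu I)(C-\bar\mu I)x,\qquad w=e^{-\mathrm im\theta}v(\eta),$$

with $0<\alpha<\pi$. Then $(A-\mu I)w=t^mz$ is real. With Lemma 1 this gives, for $t\ne0$,

$$A\operatorname{Im}w=\operatorname{Im}(\mu w),\qquad y(r)=\frac{\operatorname{Im}w}{t^m\operatorname{Im}\mu}.$$

Let $\gamma\in(0,\pi)$ be the angle between $\operatorname{Im}w$ and $\operatorname{Im}(\mu w)$, and put $\tau=t\,(\operatorname{Im}\mu/\|\operatorname{Im}w\|)^{1/m}$. Both are analytic in $(x,\theta,t)$ near $t=0$, because $v_0$ and $\bar v_0$ are independent. By (2.5),

$$f_{N-1}(r)=\tau^{2m},\qquad f_{N-1}(r)/f_{N-2}(r)=\sin^2\gamma. \tag{5.3}$$

The argument of the real case gives (5.2) again, that is $e(C)\le e(C')+1$. We now use $\gamma$ to gain one more unit of rank.

Put $\beta=w^{\rm T}w/w^*w$, so that $|\beta|<1$. For complex numbers $\xi,\xi'$ we have

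$$2\big(\operatorname{Im}(\xi w),\operatorname{Im}(\xi'w)\big)=\|w\|^2\operatorname{Re}(\xi\bar\xi'-\xi\xi'\beta).$$

With $D=(1-\operatorname{Re}\beta)\big(1-\operatorname{Re}(e^{2\mathrm i\alpha}\beta)\big)$, it follows that

$$\cos\gamma=\frac{\cos\alpha-\operatorname{Re}(e^{\mathrm i\alpha}\beta)}{\sqrt D},\qquad \sin^2\gamma=\frac{(1-|\beta|^2)\sin^2\alpha}{D}. \tag{5.4}$$

We define an analytic function $\Psi$ in two cases. The eigenspace of $\lambda$ is a line, so the case does not depend on $x$.

a) Suppose that $v_0^{\rm T}v_0\ne0$, and put $\Psi=\gamma$. At $t=0$, $\beta$ is a nonzero multiple of $e^{-2\mathrm im\theta}$. Then $D$ is a product of two nonconstant trigonometric polynomials, so it is nonconstant. By (5.4), $\Psi$ is a nonconstant function of $\theta$ at $t=0$.

b) Suppose that $v_0^{\rm T}v_0=0$. At $t=0$ we have $\beta=0$ and $\gamma=\alpha_0:=\arg\lambda$, so $\Psi=(\gamma-\alpha_0)/\tau$ is analytic. The first formula of (5.4) gives

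$$\gamma=\alpha+\sin\alpha\,\operatorname{Re}(e^{\mathrm i\alpha}\beta)+O(|\beta|^2).$$

Therefore

$$\partial_t\gamma\big|_{t=0}=\operatorname{Im}\frac{e^{\mathrm i\theta}}{\lambda}+2\sin\alpha_0\,\operatorname{Re}\big(\kappa\,e^{\mathrm i\alpha_0}e^{\mathrm i(1-2m)\theta}\big),\qquad \kappa=\frac{v_0^{\rm T}v_1}{\|v_0\|^2}. \tag{5.5}$$

At $t=0$ we have $\|\operatorname{Im}w\|^2=\|v_0\|^2/2$, so $\Psi$ equals (5.5) times a positive factor independent of $\theta$. The expression (5.5) has mean zero in $\theta$. Hence $\Psi$ is nonconstant in $\theta$ unless (5.5) vanishes identically.

If $m\ge2$, the frequencies $1$ and $2m-1$ differ, and (5.5) does not vanish identically. If $m=1$, it vanishes identically for only one value of $\kappa$. In this case let $L$ be the plane spanned by $\operatorname{Re}v_0$ and $\operatorname{Im}v_0$, and let $L'$ be the sum of the other primary components of $A$. Adding $z'\in L'$ to $z$ leaves $v_0$ unchanged and adds $(A|_{L'}-\lambda I)^{-1}z'$ to $v_1$. These vectors span the complexification of $L'$. So, unless $L\perp L'$, $\kappa$ is a nonconstant rational function of $z$, and it avoids the bad value for $x$ in an open dense set. If $L\perp L'$, then $L=U_a$ is a block of dimension two, and it is balanced by (5.1). This is the exceptional case of the lemma.

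In all other cases we can choose $x$ and $\theta$ so that, at $t=0$, $\partial_\theta\Psi\ne0$ and $\partial_x(f_0,\dots,f_{M-1})$ has rank $\operatorname{rk}(C')$. The Jacobian of $(f_0,\dots,f_{M-1},\Psi,\tau)$ with respect to $(x,\theta,t)$ is then

$$\begin{pmatrix}\partial_x(f_0,\dots,f_{M-1})&0&*\\ *&\partial_\theta\Psi&*\\ 0&0&\partial_t\tau\end{pmatrix},$$

which has rank $\operatorname{rk}(C')+2$. Since $\Psi$ is nonconstant, there are arbitrarily close points with $t>0$ and $\gamma\ne\pi/2$. Near such a point, (5.3) shows that $\tau$ and $\Psi$ are smooth functions of $f_{N-2}$ and $f_{N-1}$. Hence $\operatorname{rk}(C)\ge\operatorname{rk}(C')+2$. $\square$

Let $\ell(C)$ be the number of blocks that have no real eigenvalue, are not balanced, and on which $C$ is not diagonalizable. In particular, $\ell(C)=0$ if $C$ has no defective nonreal eigenvalue. We can now prove the main result.

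**Theorem 3.** *For every real nonsingular matrix $C$,*

$$e(C)\le s(C)+\ell(C). \tag{5.6}$$

*If $d=N$ or if $C$ is normal, then $e(C)\ge s(C)$. In particular, if $C$ has $N$ distinct eigenvalues or is normal, then*

$$e(C)=s(C).$$

*Proof.* Let $X$ be a skew symmetric polynomial in $C$. Then $\exp(tX)$ is orthogonal and commutes with $C$, so $Xr$ belongs to the kernel of the Jacobian at $r$. For $r\in\Omega$ the map $X\mapsto Xr$ is injective. Hence $\operatorname{rk}(C)\le N-s(C)$, which is the lower bound when $d=N$. If $C$ is normal, every $J_a$ is skew symmetric, and the $f_j$ depend only on the norms of the components of $r$ in the $U_a$. There are $d-s(C)$ of these, so the lower bound holds again.

We reduce (5.6) to the case $d=N$. Choose $r\in\Omega$ whose components in $U_a$ and $U_{a'}$ are not orthogonal whenever $a$ and $a'$ are adjacent. We also require $(r,Xr)\ne0$ for each of the finitely many matrices $X=\sum\epsilon_aJ_a$, $\epsilon_a\in\{0,\pm1\}$, that are not skew symmetric. These conditions exclude only a proper algebraic set. The restriction $\hat C$ of $C$ to $K_d(r,C)$ then has the same minimal polynomial, the same graph and the same balanced components as $C$. Since $\operatorname{rk}(C)\ge\operatorname{rk}(\hat C)$, it suffices to prove (5.6) for $\hat C$.

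So let $d=N$. Call a block *free* if it has a real eigenvalue, or if it is diagonalizable and not balanced. By Lemma 3, the right side of (5.6) is the number of blocks that are not free. We use induction on $N$, the case $N=0$ being trivial. Both operations of Lemma 4 preserve the property $d=N$ and affect only the block containing $U_a$.

Fix a block $\mathcal B$. If it consists of one vertex with $m_a=1$, the restriction deletes it. By Lemma 4, $e(C)$ exceeds $e(C')$ by at most one, and only if $\mathcal B$ is not free. This gives (5.6).

In every other case Lemma 4 gives $e(C)\le e(C')$ for both operations. It is then enough to find one that turns $\mathcal B$ into a single block, which is free if $\mathcal B$ is free. For this purpose we choose a connected set of vertices of $\mathcal B$, called its *core*:

- if $\mathcal B$ has a real eigenvalue, the core is one real vertex;
- if $\mathcal B$ is not free, it is any one vertex;
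- otherwise, it is a minimal connected set that is not balanced.

*Case 1: some vertex is outside the core.* Extend a spanning tree of the core to one of $\mathcal B$, and let $a$ be a leaf outside the core. The remaining vertices are connected. Let $\mathcal R$ be the sum of their subspaces. If $m_a=1$, or if $\chi_a(C)U_a$ is not orthogonal to $\mathcal R$, we use the restriction. Otherwise $E=\ker\chi_a(C)$ is contained in $\chi_a(C)U_a$ and is orthogonal to $\mathcal R$, and we use the compression. It leaves $\mathcal R$ unchanged and replaces $U_a$ by $U_a\cap E^\perp$, which is still not orthogonal to $\mathcal R$. Either way the new graph is connected, the core is unchanged and diagonalizability is preserved. A free block therefore remains free.

*Case 2: $\mathcal B$ has one vertex, and $m_a\ge2$.* The restriction gives one vertex with the same eigenvalues. If $\mathcal B$ is free, its eigenvalue is real, so the new block is free.

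*Case 3: the core is all of $\mathcal B$ and has at least two vertices.* Then $\mathcal B$ is diagonalizable, has no real eigenvalue and is not balanced. Each of its primary components is a plane, and each proper connected set of vertices is balanced. Choose a vertex $a$ such that the set $S$ of the other vertices is connected.

By (5.1) we can select complex eigenvectors $u_i$, $i\in S$, with $u_i^{\rm T}u_j=0$ for all $i,j\in S$. Two distinct vertices of $S$ are then adjacent exactly when $u_i^*u_j\ne0$. On a connected subset of $S$, the only selections satisfying (5.1) are therefore all the $u_i$ or all the $\bar u_i$.

Let $u$ be a unit eigenvector at the vertex $a$, so that $u^{\rm T}u=0$. Put

$$g_i=u^{\rm T}u_i,\qquad h_i=u^*u_i,\qquad i\in S.$$

A connected subset of $S$ adjacent to $a$ forms a balanced set with $a$ if and only if $g$ or $h$ vanishes on it. In particular $g\ne0$ and $h\ne0$. Take a shortest path in $S$ from the support of $g$ to that of $h$. Together with $a$ it is connected and not balanced, so by minimality it contains all of $S$. A shortest path meets each support only at the corresponding end. Hence $g$ has exactly one nonzero entry $g_p$, and $h$ has exactly one nonzero entry $h_q$, where $p=q$ is allowed.

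We use the compression. Its eigenvectors in this block are $u_i'=u_i-h_iu-g_i\bar u$ and their conjugates, and

$$(u_i')^*u_j'=u_i^*u_j\quad(i\ne j),\qquad (u_p')^{\rm T}u_q'=-g_ph_q-h_pg_q\ne0 .$$

The first relation shows that the new graph is connected, and that (5.1) could hold only for the selection of all the $u_i'$ or of all their conjugates. The second relation excludes both. The new block is diagonalizable and not balanced, so it is free. $\square$

The $d/2$ relations (1.1) turn out to be as many as any matrix can have.

**Corollary 1.** *For every real nonsingular matrix, $e(C)\le d/2$. Equality holds if and only if $C$ is normal and has no real eigenvalue.*

*Proof.* A block counted by $s(C)$ contributes at least $2$ to $d$, and one counted by $\ell(C)$ at least $4$. So (5.6) gives the inequality. In case of equality, every block is balanced and has a quadratic minimal polynomial. On such a block $C=(\operatorname{Re}\lambda_a)I+(\operatorname{Im}\lambda_a)J_a$ with $J_a$ skew symmetric, so $C$ is normal. The converse follows from Theorem 3. $\square$

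*Remarks.* 1. If every block has a real eigenvalue, there is no identity, whatever the Jordan structure. This covers all matrices with real spectrum.

2. If $C$ is not skew symmetric, then by Theorem 1 and (2.2) the numbers $\|\rho_0\|^2,\dots,\|\rho_k\|^2$ and $\|r_0\|^2,\dots,\|r_k\|^2$ are rational functions of each other. Theorems 2 and 3 then hold for the MPE as well.

3. Theorem 3 gives only bounds for $e(C)$ when $\ell(C)>0$, and when $C$ is nonnormal with $d<N$ and $s(C)>0$. We do not know whether the term $\ell(C)$ can be removed from (5.6).

## 6. Examples

The following examples are derived exactly; no numerical computation is involved.

### Example 1

Let $S$ be the tridiagonal matrix of even order $N$ with zero diagonal, superdiagonal $1$ and subdiagonal $-1$. For $N=40$ it is the first test matrix of [9]. For $a\ge0$, the matrix $C=aI+S$ is normal with distinct nonreal eigenvalues, so $e(C)=N/2$.

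For $a=0$ the identities are (1.1), and the first appears at step $1$. For $a>0$ there are as many identities, but by Theorem 2 none is confined to the steps $0,\dots,k$ when $6k^2+4k<N$.

One of them can be written down. For $r_0\in\Omega$, the Arnoldi process gives a tridiagonal matrix with diagonal $a$, subdiagonal $h_j>0$ and superdiagonal $-h_j$. Its leading minors satisfy $\delta_j=a\delta_{j-1}+h_{j-1}^2\delta_{j-2}$, with $\delta_0=1$ and $h_0=0$, and $\|\rho_j\|=\|r_0\|h_1\cdots h_j/\delta_j$. The numbers $c_j=1/\|\rho_j\|$ thus satisfy

$$h_jc_j=a\,c_{j-1}+h_{j-1}c_{j-2}.$$

Multiplying by $c_{j-1}$, summing and using (2.2), we get $h_jc_jc_{j-1}=a/\|r_{j-1}\|^2$. The Frobenius norm of $S$ is invariant under orthogonal similarity, so $\sum h_j^2=N-1$. Hence

$$\sum_{j=1}^{N-1}\frac{\|\rho_{j-1}\|^2\,\|\rho_j\|^2}{\|r_{j-1}\|^4}=\frac{N-1}{a^2}\qquad\text{for every } r_0\in\Omega .$$

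### Example 2

The second test matrix of [9] is a discrete convection–diffusion operator. Up to a scalar factor, it is orthogonally similar to a direct sum of matrices $E-c_lI$ with distinct real $c_l$, where

$$E=4I+(\delta-1)Z-(\delta+1)Z^{\rm T}$$

and $Z$ is the upper shift matrix. For $\delta>1$, as in [9], the eigenvalues of $E$ are distinct and have real part $4$. The whole matrix therefore has distinct eigenvalues.

A skew symmetric polynomial in $E$ commutes with $E$ and $E^{\rm T}$, hence with $Z$ and $Z^{\rm T}$. It is then a multiple of $I$, and so it is zero. Thus $s(C)=0$. By Theorem 3 there is no identity, and the convergence curves of this one matrix contain an open subset of $\mathbb R^N$.

### Example 3

Identities are not restricted to normal or diagonalizable matrices. Let $Z$ be the upper shift matrix of order $n\ge2$, let $a$ and $\omega\ne0$ be real, and put

$$C=\begin{pmatrix}aI+Z&-\omega I\\ \omega I&aI+Z\end{pmatrix},\qquad J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.$$

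The minimal polynomial is $((z-a)^2+\omega^2)^n$, so $d=N=2n$ and the graph has one vertex. The polynomial in $C$ attached to this vertex is $\pm J$, which is skew symmetric. Hence $s(C)=1$ and $\ell(C)=0$. By Theorem 3, the $N$ residual norms satisfy exactly one independent identity.
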